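# Minimax Regret for Counterfactually Fair Logistic Bandits without the Protected Attribute

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider counterfactually fair causal logistic bandits in which the protected attribute is never revealed. The learner knows the feature map of each of $G$ groups, but not which map generated a reward. Pooled coverage, which suffices when the attribute is observed, then allows linear loss. Learning becomes possible when each action can be offered at sufficiently many levels, such as prices or doses. For fixed dimension and a parametric model of group membership, we determine the minimax sum of regret and violation, up to logarithmic factors, jointly in the horizon $T$ and the tolerance $\tau$:
$$\widetilde\Theta\Big(T\min\Big\{\max\{\tau,T^{-1/5}\},\ (\tau^4T)^{-1/(4G-5)}\Big\}\Big).$$
This rate is not monotone in $\tau$. For two groups it is $T^{4/5}$ at exact fairness, rises to $T^{6/7}$ at $\tau=T^{-1/7}$, and falls to $T^{2/3}$ at constant tolerance. The violation bound holds even when group membership depends on the context in an arbitrary unknown way, subject only to overlap. It uses no proxy, attribute label or coverage condition.

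## 1 Introduction

In a causal logistic bandit, an action is counterfactually fair if intervening on a protected attribute changes its mean reward by at most $\tau$ (Chen et al., 2025, 2026). The learner receives a factual and a counterfactual feature map, which share an unknown parameter, and observes only factual rewards.

The closest work is Huh, Bae and Lee (2026), who establish the minimax rate $T^{2/3}$ when the factual covariance, pooled over actions, has full rank. Their constraint is symmetric in the two feature maps. Whether an action is fair therefore does not depend on which map is factual, although their estimator does. Knowing the factual map amounts to knowing the individual's protected attribute, which a lender or advertiser may be unable to collect. We ask whether the learner needs this information, and what it costs to do without it.

A learner that never sees the attribute, which we call *blind*, observes a mixture of the groups' rewards. A single mixture mean does not determine the disparity. As the level of an action varies, however, the mean traces a mixture of logistic curves, and the shape of this curve does determine it.

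**Results.** We call the sum of regret and violation the *joint loss*.

1. *Coverage does not suffice.* With at most $2G-2$ levels, every blind policy has linear joint loss on a family that satisfies pooled coverage (Proposition 1).
2. *Lower bounds at every tolerance.* However many levels are available, the rates in Table 1 cannot be improved (Theorem 4).
3. *Matching upper bounds.* With $4^G$ levels, a blind algorithm attains these rates (Theorem 7). Its violation bound needs no model of group membership. Against an oracle that sees the attribute, the minimax rate is $T^{4/5}+\tau T$, again with no such model.

**Table 1.** Minimax joint loss against the best blind fair policy, up to logarithmic factors.

| Tolerance | $G$ groups | Two groups |
|---|---|---|
| $\tau\le T^{-1/5}$ | $T^{4/5}$ | $T^{4/5}$ |
| $T^{-1/5}\le\tau\le T^{-1/(4G-1)}$ | $\tau T$ | $\tau T$ |
| $\tau\ge T^{-1/(4G-1)}$ | $T(\tau^4T)^{-1/(4G-5)}$ | $\tau^{-4/3}T^{2/3}$ |

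For two groups, exact fairness is harder to learn than a fixed positive tolerance. For three or more groups it is easier. The two-group peak comes from not knowing the group probabilities: when they are known, the rate is $\min\{T^{4/5},(T/\tau)^{2/3}\}$ (Theorems 4 and 8). Appendix A discusses related work.

## 2 Problem Formulation

Fix $T\ge3$, $G\ge2$ and $\tau\in[0,1/8]$. An action $a=(k,z)\in\mathcal A=[K]\times\mathcal Z$ consists of a base action and a level. The set $\mathcal Z\subset[-1,0]$ is finite, contains $0$, and has at least two elements.

Let $\phi_s(x,a)\in\mathbb R^d$ be the known feature vector at context $x$ when the attribute is set to $s\in[G]$. With $\mu(u)=1/(1+e^{-u})$, define
$$r_{s,\theta}(x,a)=\mu(\phi_s(x,a)^\top\theta),\qquad \Delta_\theta(x,a)=\max_s r_{s,\theta}(x,a)-\min_s r_{s,\theta}(x,a).$$

The pairs $(X_t,S_t)$ are iid. In round $t$, a blind learner sees $X_t$, chooses $A_t$, and observes $Y_t\sim\mathrm{Bern}(r_{S_t,\theta^\star}(X_t,A_t))$. It never sees $S_t$. The parameter $\theta^\star$, the context law $P_X$, and the *propensity* $w^\star_s(x)=\mathbb P(S_t=s\mid X_t=x)$ are unknown. The list $\phi_1,\dots,\phi_G$ must be computable without the attribute, as it is for direct effects.

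**Assumption 1 (Levels).** We have $\phi_s(x,(k,z))=u_s(x,k)+z\,v_s(x,k)$ with $\|u_s\|_2,\|v_s\|_2\le1$. The known compact set $\Theta$ contains $\theta^\star$. Every $\theta\in\Theta$ satisfies $\|\theta\|_2\le B$ and $v_s(x,k)^\top\theta\ge b_0>0$ for all $s,x,k$.

Thus the level moves all groups in the same direction, with unknown slopes that may differ between groups.

**Assumption 2 (Overlap).** For a known $p\in(0,1/G)$ and every $x$, the vector $w^\star(x)$ lies in $\mathcal W=\{w:\sum_sw_s=1,\ \min_s w_s\ge p\}$.

**Assumption 3 (Feasibility).** The fair set $\mathcal A_\tau(x)=\{a:\Delta_{\theta^\star}(x,a)\le\tau\}$ is nonempty for every $x$.

Write $\bar r=\sum_sw^\star_s\,r_{s,\theta^\star}$. The violation and the regret against the best blind fair policy are
$$V_T=\sum_{t=1}^T[\Delta_{\theta^\star}(X_t,A_t)-\tau]_+,\qquad R_T=\sum_{t=1}^T\Big[\max_{a\in\mathcal A_\tau(X_t)}\bar r(X_t,a)-\bar r(X_t,A_t)\Big].$$
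The regret $R_T^{\rm aw}$ against the attribute-aware oracle is defined with $r_{S_t,\theta^\star}$ in place of $\bar r$. For $G=2$, the quantities $R_T^{\rm aw}$ and $V_T$ are exactly those of Huh et al. (2026). Every blind policy satisfies $\mathbb E R_T\le\mathbb E R_T^{\rm aw}$.

Positive constants $c,C$ may change between lines and depend only on $G,p,B,b_0,\mathcal Z$. Constants $C_d$ may also depend on $d$. The notation $\widetilde O$ hides a factor $C_d\sqrt K(\log(T/\delta))^{C_d}$. No constant depends on $\tau$ or $T$.

## 3 Levels and the Rate $\varepsilon$

### 3.1 Levels and Learnability

**Proposition 1 (Linear loss with few levels).** Suppose $|\mathcal Z|\le2G-2$. For every sufficiently small $\tau>0$, there are two environments satisfying Assumptions 1–3 such that every blind policy has $\mathbb E[R_T+V_T]\ge c\tau T$ in at least one of them. In both, the covariance of the factual feature under uniform actions has smallest eigenvalue at least $c$.

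For $G=2$, the algorithms of Huh et al. attain $\widetilde O(T^{2/3})$ on this family, after rescaling the features, if they are shown the attribute. Our upper bounds replace coverage by the following condition.

**Assumption 4 (Enough levels).** $|\mathcal Z|\ge4^G$.

### 3.2 The Rate $\varepsilon$

For $w\in\mathcal W$, the *response curve* of $(\theta,w)$ at $(x,k)$ is the function $z\mapsto\sum_sw_s\,r_{s,\theta}(x,(k,z))$ on $\mathcal Z$. We measure curves in the norm $\|f\|^2=|\mathcal Z|^{-1}\sum_zf(z)^2$.

**Lemma 2 (Curves determine disparities).** Suppose Assumptions 1 and 4 hold. Fix $x$, $a=(k,z)$, $\theta,\theta'\in\Theta$ and $w,w'\in\mathcal W$. Let $\rho$ be the distance between the curves of $(\theta,w)$ and $(\theta',w')$ at $(x,k)$. Write $y_s=r_{s,\theta}(x,a)$ and $D=\Delta_\theta(x,a)$, define $y'_s,D'$ likewise, and set
$$h=\max\{|\max y-\max y'|,\ |\min y-\min y'|\}.$$

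(i) For all $s,s'$, we have $|y_s-y'_{s'}|\le C(\min\{D,D'\}+\sqrt\rho)$.

(ii) We have $\max\{D,D'\}^2\,h^{2G-3}\le C\rho$.

(iii) If $G=2$ and $w=w'$, then $|D^2-D'^2|\le C\rho$.

After $m$ exploration rounds, curves are known to accuracy about $m^{-1/2}$. Balancing $m$ against the violation that Lemma 2 permits leads to the per-round rates
$$\varepsilon=\min\Big\{\max\{\tau,T^{-1/5}\},\ (\tau^4T)^{-1/(4G-5)}\Big\},\qquad \varepsilon^\circ=\min\big\{T^{-1/5},\ (\tau^2T)^{-1/3}\big\}.$$
We read $1/0$ as $\infty$. Table 1 lists $T\varepsilon$. Both $\varepsilon$ and $\varepsilon^\circ$ lie in $[T^{-1/3},1]$.

## 4 Lower Bounds

### 4.1 Two-Environment Construction

Take one context, $K=2$, $d=G+2$ and $\Theta=[-2,2]^{G+1}\times\{1\}$, with
$$\phi_s(1,z)=e_s+ze_{G+2},\qquad \phi_s(2,z)=e_{G+1}+ze_{G+2}.$$
A reward $y$ at level $0$ becomes
$$g_z(y)=\frac{e^zy}{1-(1-e^z)y}$$
at level $z$.

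The actions have the three roles used by Huh et al. Action $(1,0)$ has the highest reward but is fair in only one environment. Action $(2,0)$ is always fair and slightly worse. Lower levels are costly, and only they can be informative.

**Lemma 3.** Let $\alpha>0$, $w^0,w^1\in\mathcal W$ and $y^0,y^1\in[1/4,3/4]^G$. Suppose that $y^0$ has range at most $\tau$, that $y^1$ has range at least $\tau+\alpha$, and that
$$\sum_sw^0_sy^0_s=\sum_sw^1_sy^1_s,\qquad \max_{z\in\mathcal Z}\Big|\sum_sw^1_sg_z(y^1_s)-\sum_sw^0_sg_z(y^0_s)\Big|\le\rho.$$
Then there are two environments, with propensities $w^0$ and $w^1$, such that every blind policy has $\mathbb E[R_T+V_T]\ge c\min\{\alpha T,\rho^{-2}\}$ in at least one of them.

### 4.2 The General Lower Bound

**Theorem 4.** Fix $G,p,\mathcal Z$. For every $T$ and $\tau$, each bound below has a family of at most two environments, satisfying Assumptions 1–3 with one context, $K=2$ and $d=G+2$, such that every blind policy satisfies the bound in some member.

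(a) $\mathbb E[R_T+V_T]\ge cT\varepsilon$.

(b) $\mathbb E[R^{\rm aw}_T+V_T]\ge c(T^{4/5}+\tau T)$.

(c) $\mathbb E[R_T+V_T]\ge cT\varepsilon^\circ$, even if the propensity is known.

For small $\tau$, we move two groups apart while preserving their mean. For larger $\tau$, we put one group at the bottom of the permitted range and cluster the others at the top. A joint change of rewards and propensities then widens the range by order $\alpha$, while moving the curve by only $O(\tau^2\alpha^{2G-3})$.

**Remark (Connection to finite mixtures).** The estimation exponents behind Table 1 are familiar for mixtures with constant weights. The rate $m^{-1/4}$ appears in Chen (1995). The rate $(\tau^4m)^{-1/(4G-6)}$ is the two-cluster case of Wu and Yang (2020, Theorem 2), whose exponent for fixed separation is due to Heinrich and Kahn (2018). Here the weights may differ at every context, each context may yield only one binary observation, and fairness must be decided context by context.

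## 5 Algorithms and Upper Bounds

### 5.1 Confidence Sets and Optimistic Screening

Suppose the first $m\le T$ actions are uniform on $\mathcal A$. An arbitrary propensity cannot be estimated from these rounds. We avoid estimating it by testing between convex sets of curves, following the method of Le Cam (1973) and Birgé (2006).

A *hypothesis* $H$ assigns a nonempty compact convex set $\mathcal C_H(x,k)\subset[0,1]^{\mathcal Z}$ to every $(x,k)$. For two hypotheses, fix a closest pair of curves $f\in\mathcal C_H(x,k)$ and $f'\in\mathcal C_{H'}(x,k)$, using the same measurable choice for both orders. Let $\rho_{H,H'}(x,k)=\|f-f'\|$. Writing $f(x,(k,z))$ for the value at level $z$, set
$$L(H,H')=\sum_{t\le m}\big[(Y_t-f(X_t,A_t))^2-(Y_t-f'(X_t,A_t))^2\big].$$
In a finite family $\mathcal H$, the hypothesis $H$ *survives* if
$$\max_{H'\in\mathcal H}L(H,H')\le\ell:=2+8\log(4|\mathcal H|/\delta).$$

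**Lemma 5.** Suppose that, for some $\bar H\in\mathcal H$ and all $(x,k)$, the true curve is within $1/T$ of $\mathcal C_{\bar H}(x,k)$ in the maximum norm. With probability at least $1-\delta/4$, the hypothesis $\bar H$ survives and every survivor $H$ satisfies
$$\mathbb E_{X,k}\,\rho_{H,\bar H}(X,k)^2\le4\ell/m,$$
where $X\sim P_X$ and $k$ is uniform.

Let $\Theta_T\subseteq\Theta$ be a $1/T$-net of size at most $(1+2BT)^d$. Identify each $\theta\in\Theta_T$ with the hypothesis consisting of the curves of $(\theta,w)$ for all $w\in\mathcal W$. Let $\mathcal V$ be the survivors of this family. As in Huh et al., we retain the actions that may be fair:
$$\widehat{\mathcal A}(x)=\{a:\ \Delta_\theta(x,a)\le\tau+1/T\text{ for some }\theta\in\mathcal V\}.\tag{1}$$
Fix any $\hat\theta\in\mathcal V$.

Lemma 5 controls each survivor on average over contexts, but (1) can use a different survivor at every context. A union bound would lose a power of $T$. We instead show that a polylogarithmic subset of the survivors controls all of them.

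**Lemma 6.** Under Assumptions 1–4, the following holds with probability at least $1-\delta/4$. There is a function $\varrho\geq0$, determined by the exploration data, with
$$\mathbb E_X\varrho(X)^2\le N/m,\qquad N=C_dK(\log(T/\delta))^{C_d}.$$
For every $x$ we have $\mathcal A_\tau(x)\subseteq\widehat{\mathcal A}(x)$, and every $a\in\widehat{\mathcal A}(x)$ satisfies
$$[\Delta_{\theta^\star}(x,a)-\tau]_+\le C\min\Big\{\tau+\sqrt{\varrho(x)},\ (\varrho(x)/\tau^2)^{1/(2G-3)}\Big\}+C/T,\tag{2}$$
$$\max_s|r_{1,\hat\theta}(x,a)-r_{s,\theta^\star}(x,a)|\le C\big(\tau+\sqrt{\varrho(x)}+1/T\big).\tag{3}$$

### 5.2 Blind Explore–Then–Exploit

The algorithm may be given a *propensity model* $\Pi$, which is a class of maps from contexts to $\mathcal W$. It then uses a finite $1/T$-net $\Pi_T\subseteq\Pi$ in the metric $\sup_x\|w(x)-w'(x)\|_1$. Bounded Lipschitz parametric models have $\log|\Pi_T|=O(\log T)$. Each $(\theta,w)\in\Theta_T\times\Pi_T$ is a hypothesis with a single curve at each $(x,k)$.

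**Algorithm 1 (Blind ETE).**

1. Play uniformly for $m=\lceil T\varepsilon\rceil$ rounds.
2. Compute $\mathcal V$ and choose $\hat\theta\in\mathcal V$.
3. If no model is given, set $\hat r=r_{1,\hat\theta}$. Otherwise, set $\hat r=\sum_sw_s\,r_{s,\theta}$ for any survivor $(\theta,w)$ of $\Theta_T\times\Pi_T$.
4. In each remaining round, maximize $\hat r(X_t,\cdot)$ over $\widehat{\mathcal A}(X_t)$.

If a required set is empty, the algorithm plays arbitrarily.

**Theorem 7.** Under Assumptions 1–4, Algorithm 1 satisfies the following with probability at least $1-\delta$.

(a) For every propensity, $V_T=\widetilde O(T\varepsilon)$.

(b) If no model is given, $R^{\rm aw}_T=\widetilde O(T^{4/5}+\tau T)$.

(c) If a model containing $w^\star$ is given, $R_T=\widetilde O\big(T\varepsilon\sqrt{1+\log|\Pi_T|}\big)$.

*Proof Sketch.* Exploration costs at most $m$. Screening keeps every fair action, so later regret is at most twice the error of $\hat r$ on retained actions. The violation is bounded by averaging (2). ∎

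Taking $\delta=1/T$ gives bounds in expectation, which match Theorem 4(a) for parametric models and Theorem 4(b) without a model. An incorrect propensity model does not affect the fairness guarantee.

### 5.3 Linear and Known Propensities

The logarithmic exponent in Theorem 7 grows quickly with $d$. It can be avoided when the propensity is linear, meaning that $w_s^\star(x)=\psi_s(x)^\top\beta^\star$ for known $\psi_s(x)\in\mathbb R^d$ with $\|\psi_s\|_2\le1$ and $\|\beta^\star\|_2\le B$. This includes the environments of Theorem 4.

Let $\Pi$ consist of the $\mathcal W$-valued maps of this form. Modify Algorithm 1 so that $\mathcal V$ is the set of $\theta$-components of the survivors of $\Theta_T\times\Pi_T$.

**Theorem 8.** Under Assumptions 1–4 and a linear propensity, the modified algorithm satisfies, with probability at least $1-\delta$,
$$\max\{R_T,V_T\}\le C\sqrt{Kd^{2G+1}\log(T/\delta)}\;T\varepsilon.$$
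If instead $G=2$ and the propensity is known, taking $\Pi=\{w^\star\}$ and $m=\lceil T\varepsilon^\circ\rceil$ gives the same bound with $\varepsilon^\circ$ in place of $\varepsilon$.

**Remark (Scope).** The bounds are sharp in $T$ and $\tau$ up to logarithmic factors. We do not claim optimal dependence on $d$ or $K$, and we leave a gap between $2G-2$ and $4^G$ levels. The algorithm enumerates a net of size exponential in $d$, and one constant comes from compactness. Identification relies on the logistic link.

## References

- Birgé, L. (2006). Model selection via testing: an alternative to (penalized) maximum likelihood estimators. *Ann. Inst. H. Poincaré Probab. Statist.*
- Chen, Jiahua (1995). Optimal rate of convergence for finite mixture models. *Ann. Statist.*
- Chen, Jiajun, Tian, J., and Quinn, C. (2025). Causal logistic bandits with counterfactual fairness constraints. *ICML*.
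- Chen, Jiajun, Tian, J., and Quinn, C. (2026). A causal decomposition approach for fair contextual multi-armed bandits. *ICML*.
- Chzhen, E., Giraud, C., and Stoltz, G. (2021). A unified approach to fair online learning via Blackwell approachability. *NeurIPS*.
- Do, D., Do, L., and Nguyen, X. (2022). Strong identifiability and parameter learning in regression with heterogeneous response. arXiv:2212.04091.
- Edwards, M., and Varadarajan, K. (2005). No coreset, no cry: II. *FSTTCS*.
- Follmann, D., and Lambert, D. (1991). Identifiability of finite mixtures of logistic regression models. *J. Statist. Plann. Inference*.
- Heinrich, P., and Kahn, J. (2018). Strong identifiability and optimal minimax rates for finite mixture estimation. *Ann. Statist.*
- Hörmander, L. (1990). *The Analysis of Linear Partial Differential Operators I*. Springer.
- Huang, W., Zhang, L., and Wu, X. (2022). Achieving counterfactual fairness for causal bandit. *AAAI*.
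- Huh, J., Bae, S., and Lee, D. (2026). Minimax optimal regret for causal logistic bandits with counterfactual fairness. arXiv:2610.01377.
- Kallus, N., Mao, X., and Zhou, A. (2022). Assessing algorithmic fairness with unobserved protected class using data combination. *Management Science*.
- Kergin, P. (1980). A natural interpolation of $C^K$ functions. *J. Approx. Theory*.
- Kusner, M., Loftus, J., Russell, C., and Silva, R. (2017). Counterfactual fairness. *NeurIPS*.
- Lattimore, T., and Szepesvári, C. (2020). *Bandit Algorithms*. Cambridge University Press.
- Li, M., Zhang, P., and Bing, X. (2026). Nonparametric maximum likelihood estimation for mixtures of logistic regressions. arXiv:2611.14445.
- Molina, M., Gast, N., Loiseau, P., and Perchet, V. (2023). Trading-off price for data quality to achieve fair online allocation. *NeurIPS*.
- Wu, Y., and Yang, P. (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. *Ann. Statist.*

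## Appendix A. Related Work

**Counterfactually fair bandits.** Counterfactual fairness is due to Kusner et al. (2017). Its bandit versions (Huang et al., 2022; Chen et al., 2025, 2026; Huh et al., 2026) give the learner the factual profile. We know of no earlier regret bound for this constraint when the attribute is never revealed.

**Unobserved attributes.** Kallus et al. (2022) show that proxies generally identify disparities only partially. Molina et al. (2023) let an online allocator purchase information about the attribute. Chzhen et al. (2021) characterize attainable group objectives for a player who acts without seeing it. Our source of information is the response to the level.

**Mixtures of regressions.** Follmann and Lambert (1991) study the identifiability of logistic mixtures, and Li et al. (2026) study their nonparametric maximum likelihood estimator. Do et al. (2022) prove inverse bounds for regression mixtures with constant weights, with constants that depend on the true mixing measure. We need a bound that is uniform as components merge and uses finitely many levels (Lemma 9). The use of test polynomials in Lemma 2 follows the moment comparison method of Wu and Yang (2020).

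## Appendix B. Proofs of the Lower Bounds

### B.1 Proof of Lemma 3

Let $\bar y$ be the common mean, and set
$$\gamma=\min\{y-g_z(y):\ y\in[1/8,3/4],\ z\in\mathcal Z\setminus\{0\}\}\in(0,1/8).$$
In environment $j$, give action $(1,0)$ the group rewards $y^j$, and give $(2,0)$ the reward $\bar y-\gamma\alpha/2$. Since $\alpha\le1/2$, these rewards lie in $[1/8,3/4]$, so their logits lie in $[-2,2]$.

Every action with $z\ne0$ has mean at most $\bar y-\gamma$. Hence the best fair action is $(1,0)$ in environment 0 and $(2,0)$ in environment 1. The one-round joint losses are as follows.

| Environment | $(1,0)$ | $(2,0)$ | $z\neq0$ |
|---|---|---|---|
| 0 | $0$ | $\gamma\alpha/2$ | $\ge\gamma$ |
| 1 | $\ge\alpha-\gamma\alpha/2$ | $0$ | $\ge0$ |

Let $n$ be the expected number of rounds with $z\ne0$ in environment 0. If $n\ge\rho^{-2}$, the loss there is at least $\gamma\rho^{-2}$.

Otherwise, note that only actions $(1,z)$ with $z\neq0$ have different reward laws. Their means are bounded away from 0 and 1, so each observation has KL divergence at most $C\rho^2$. By the chain rule, the histories have divergence at most $C$. The Bretagnolle–Huber inequality (Lattimore and Szepesvári, 2020, Theorem 14.2) gives
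$$\mathbb P_0(A_t\ne(1,0))+\mathbb P_1(A_t=(1,0))\ge e^{-C}/2.$$
Each event costs at least $\gamma\alpha/2$ in its environment. Summing over $t$ proves the claim. ∎

### B.2 Construction of the Worst-Case Pairs

**The symmetric pair.** Let $0<\alpha\le1/8$. Use uniform weights and rewards
$$y(D)=(\tfrac12+\tfrac D2,\ \tfrac12-\tfrac D2,\ \tfrac12,\dots,\tfrac12),$$
with $D=\tau$ and $D=\tau+\alpha$. The means agree. The derivative of $g_z(\frac12+\frac D2)+g_z(\frac12-\frac D2)$ in $D$ is at most $CD$ in absolute value. Thus Lemma 3 applies with
$$\rho=C\alpha(\tau+\alpha).\tag{4}$$

**The clustered pair.** Let $0<\alpha\le\tau$. Because $p<1/G$, we can fix a probability vector $\bar w$ with $\min_s\bar w_s>p$ and $\bar w_G<\bar w_1$. Set
$$y^0_1=\tfrac12-\tau,\qquad y^0_s=\tfrac12-\frac{(G-s)\alpha}{2G}\quad(2\le s\le G),\qquad \Gamma_s=\prod_{s'\ne s}(y^0_s-y^0_{s'})^2.$$
These points are $\alpha/(2G)$-separated, and $\Gamma_s\asymp\tau^2\alpha^{2G-4}$ for $s\ge2$. Also $\Gamma_1\ge\Gamma_G$, since every intermediate point is closer to $y_G^0$ than to $y_1^0$.

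For a small constant $c_0>0$, define
$$\lambda=c_0\tau^2\alpha^{2G-3},\qquad h_s=\frac{\lambda}{\bar w_s\Gamma_s},\qquad y^1_s=y^0_s+h_s.$$
Then $h_s\le Cc_0\alpha$ for all $s$. Moreover, $h_G\ge cc_0\alpha$ and $h_1\le(\bar w_G/\bar w_1)h_G$. Hence $y^0$ has range $\tau$, while $y^1$ has range at least $\tau+cc_0\alpha$. For small $c_0$, the $2G$ points are distinct and lie in $[1/4,3/4]$.

Let $\mathcal D g$ be the divided difference of $g$ on these $2G$ points. The coefficient of $g(y^1_s)$ in $\mathcal Dg$ is
$$\frac1{h_s\prod_{s'\ne s}(y^1_s-y^0_{s'})(y^1_s-y^1_{s'})}=(1+O(c_0))\frac{\bar w_s}\lambda.$$
Similarly, the coefficient of $g(y_s^0)$ is $-(1+O(c_0))\bar w_s/\lambda$. The coefficients sum to zero because $\mathcal D1=0$.

Normalizing the positive and negative parts gives probability vectors with $w^j_s=(1+O(c_0))\bar w_s$, and a number $\lambda'=(1+O(c_0))\lambda$, such that
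$$\sum_sw^1_sg(y^1_s)-\sum_sw^0_sg(y^0_s)=\lambda'\,\mathcal Dg.\tag{5}$$
Fix $c_0$ so that all these weights are at least $(p+\min_s\bar w_s)/2>p$.

By the mean value theorem for divided differences, $\mathcal Dg=g^{(2G-1)}(\xi)/(2G-1)!$ for some $\xi\in[1/4,3/4]$. Taking $g(y)=y$ shows that the means agree. Taking $g=g_z$ gives $\rho\le C\tau^2\alpha^{2G-3}$. Lemma 3 therefore gives a loss of at least
$$c\min\{\alpha T,\ \tau^{-4}\alpha^{-(4G-6)}\}.\tag{6}$$

### B.3 Proof of Theorem 4

For (c), use the symmetric pair with $\alpha=\varepsilon^\circ/8$. Its two propensities coincide. By (4),
$$\alpha T\rho^2\le C(T\tau^2\alpha^3+T\alpha^5)\le C,$$
so Lemma 3 gives loss at least $c\alpha T$.

For (a), if $\tau\le T^{-1/5}$, then $\varepsilon=\varepsilon^\circ$ and (c) applies. Otherwise $\varepsilon\le\tau$ and $\varepsilon^{4G-5}\le1/(\tau^4T)$. Then (6) with $\alpha=\varepsilon$ gives $cT\varepsilon$.

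For (b), the case $\tau\le T^{-1/5}$ follows from (a). Otherwise, take uniform propensities and rewards $y(\tau)$ for $(1,0)$, and change the second base action to $\phi_s(2,z)=-e_s+ze_{G+2}$. Both actions at level 0 are fair, with group rewards $y(\tau)$ and $1-y(\tau)$. Every blind action has mean at most $1/2$, whereas the aware oracle earns $1/2+\tau/G$. ∎

### B.4 Proof of Proposition 1

Take the clustered pair with $\alpha=\tau$. The polynomial
$$J(y)=\prod_{z\in\mathcal Z\setminus\{0\}}(1-(1-e^z)y)$$
is positive on $[0,1]$. Both $J$ and every $Jg_z$ are polynomials of degree at most $|\mathcal Z|\le2G-2$, so $\mathcal D$ annihilates them.

Replace $w^j_s$ by weights proportional to $w^j_sJ(y^j_s)$. By (5), the two normalizing constants agree, and the two curves now coincide on $\mathcal Z$. The weights change by factors $1+O(\tau)$, so they remain in $\mathcal W$ for small $\tau$. Lemma 3 with $\rho=0$ gives loss at least $c\tau T$.

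Finally, the feature vectors span $\mathbb R^{G+2}$ because $|\mathcal Z|\geq2$. Under uniform actions, each is factual with probability at least $p/(2|\mathcal Z|)$. This proves the covariance bound. ∎

## Appendix C. Proofs of the Upper Bounds

Throughout, let $\bar\theta\in\Theta_T$ be within $1/T$ of $\theta^\star$. Since $\|\phi_s\|_2\le2$ and $\mu'\le1/4$,
$$|r_{s,\bar\theta}-r_{s,\theta^\star}|\le1/(2T),\qquad|\Delta_{\bar\theta}-\Delta_{\theta^\star}|\le1/T.\tag{7}$$
Thus Lemma 5 applies to $\Theta_T$ with $\bar H=\bar\theta$. If $w^\star\in\Pi$, it also applies to $\Theta_T\times\Pi_T$ with $\bar H=(\bar\theta,\bar w)$, where $\bar w\in\Pi_T$ is nearest to $w^\star$. Indeed, replacing $w^\star$ by $\bar w$ moves a mean by at most $1/(2T)$.

### C.1 Proof of Theorem 7

Work on the event of Lemma 6 and, for (c), on the event of Lemma 5 for $\Theta_T\times\Pi_T$. Exploration contributes at most $m\le2T\varepsilon$ to each quantity.

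Given the exploration data, the later contributions are iid and lie in $[-1,1]$. By Hoeffding's inequality, each of the three sums exceeds its conditional mean by at most $\sqrt{2T\log(6/\delta)}$, with total failure probability at most $\delta/2$. It remains to bound the one-round means.

**(a)** By (2) and Jensen's inequality, the mean violation is at most
$$C\sqrt N\min\{\tau+m^{-1/4},\ (\tau^4m)^{-1/(4G-6)}\}+C/T.$$
If $\varepsilon=\max\{\tau,T^{-1/5}\}$, then $m\ge T^{4/5}$ and the first entry is at most $2\varepsilon$. Otherwise $\tau^4m\ge\tau^4T\varepsilon=\varepsilon^{-(4G-6)}$, and the second entry is at most $\varepsilon$.

**(b)** The aware oracle's action is retained, so (3) bounds the mean regret by $C(\tau+(N/m)^{1/4}+1/T)$. In the first case above, $m^{-1/4}\le T^{-1/5}$. In the second, $m\ge T^{2/3}$ and $\tau\ge T^{-1/(4G-1)}\ge T^{-1/7}$, so $m^{-1/4}\le\tau$.

**(c)** The blind oracle's action is retained. By Lemma 5, the mean regret is at most
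$$2\,\mathbb E_X\max_a|\hat r(X,a)-\bar r(X,a)|\le2\sqrt{4K|\mathcal Z|\ell/m}+2/T.$$
Here $m^{-1/2}\le T^{-1/3}\le\varepsilon$ and $\ell\le Cd\log(T/\delta)+8\log|\Pi_T|$. ∎

### C.2 Proof of Lemma 5

Fix $H$. Let $f\in\mathcal C_{\bar H}$ and $f'\in\mathcal C_H$ be the chosen closest curves, and write $\chi=f'-f$ and $\bar\rho^2=\mathbb E_{X,k}\|\chi\|^2$. A summand of $L(\bar H,H)$ is
$$U=2\chi(Y-f)-\chi^2,\qquad |U|\le\min\{1,2|\chi|\}.$$

The curve $f$ is the projection of $f'$ onto the convex set $\mathcal C_{\bar H}(x,k)$. Hence $\langle\chi,g-f\rangle\le0$ for every $g$ in that set. The true curve is within $1/T$ of such a $g$, and the level is uniform. Therefore $\mathbb EU\le2/T-\bar\rho^2$ and $\mathbb EU^2\le4\bar\rho^2$.

Using $e^u\le1+u+u^2$ for $|u|\le1$ gives
$$\mathbb Ee^{U/8}\le\exp\big(1/(4T)-\bar\rho^2/16\big).$$
By Markov's inequality and a union bound, with probability at least $1-\delta/4$,
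$$L(\bar H,H)\le\ell-m\bar\rho^2/2\qquad\text{for every }H\in\mathcal H.$$
Thus $\bar H$ survives. If $H$ survives, then $L(\bar H,H)=-L(H,\bar H)\ge-\ell$, which gives $\bar\rho^2\le4\ell/m$. ∎

### C.3 Proof of Lemma 6

Work on the event of Lemma 5. Since $\bar\theta\in\mathcal V$, (7) shows that every fair action is retained.

Apply Lemma 10 to $\mathcal V$ with $j=G(G-1)$ and a constant $\zeta$ specified below. Add $\hat\theta$ to the resulting set $Q$, and define
$$\varrho(x)=\max_{\theta\in Q}\max_k\rho_{\theta,\bar\theta}(x,k).$$
Then $\mathbb E\varrho^2\le4|Q|K\ell/m\le N/m$.

Fix $x$ and a retained action $a$. Let $\theta^\circ\in\mathcal V$ satisfy $\Delta_{\theta^\circ}(x,a)\le\tau+1/T$, and write $D=\Delta_{\bar\theta}(x,a)$. For each $\theta\in Q$, Lemma 2 applies to $\theta$ and $\bar\theta$ with $\rho\le\varrho$, using the weights of their closest curves. All logits lie in $[-2B,2B]$, where $\mu$ is bi-Lipschitz.

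**First bound.** Lemma 2(i) gives a constant $C_1$ such that
$$D\le C_1(\Delta_\theta+\sqrt\varrho),\qquad\Delta_\theta\le C_1(D+\sqrt\varrho)\qquad(\theta\in Q).$$
Suppose $D>2C_1\sqrt\varrho$. Then every $\theta\in Q$ has logit range in $[c_2D,C_2D]$, for constants $0<c_2<C_2$. Hence the $G(G-1)$ slabs
$$\{\theta:\ (\phi_s-\phi_{s'})^\top\theta\in[c_2D,C_2D]\},\qquad s\ne s',$$
cover $Q$. With $\zeta=c_2/(2C_2)$, Lemma 10 shows that $\theta^\circ$ has logit range at least $c_2D/2-8/T$. This forces $D\le C(\tau+1/T)$. In either case,
$$D\le C(\tau+\sqrt\varrho+1/T).$$
With (7), this proves the first bound in (2). Applying Lemma 2(i) to $\hat\theta$ and $\bar\theta$ then proves (3).

**Second bound.** We may assume $D\ge\tau>0$. Set $h_0=(\varrho/\tau^2)^{1/(2G-3)}$, and let $\eta_+$ be the largest logit under $\bar\theta$. By Lemma 2(ii), the $G$ slabs
$$\{\theta:\ |\phi_s^\top\theta-\eta_+|\le Ch_0\},\qquad s\in[G],$$
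cover $Q$. Since $G\le j$, Lemma 10 shows that some logit under $\theta^\circ$ is within $C(h_0+1/T)$ of $\eta_+$.

The same argument applies to the smallest logit under $\bar\theta$. Consequently $\Delta_{\theta^\circ}\ge D-C(h_0+1/T)$, and (7) gives the second bound in (2). ∎

### C.4 Proof of Theorem 8

Here $\ell\le Cd\log(T/\delta)$. For a hypothesis $H=(\theta,w)$ and $i+j\le2G-1$, define
$$M^H_{ij}(x,k)=\sum_sw_s(x)\,(u_s^\top\theta)^i(v_s^\top\theta)^j.$$
This function is linear in $\beta\otimes\theta^{\otimes(i+j)}$, or in $\theta^{\otimes(i+j)}$ when the propensity is known. It therefore lies in a fixed function space of dimension at most $d^{2G}$.

For every survivor, Lemmas 5 and 9(b) show that $M^H_{ij}-M^{\bar H}_{ij}$ has squared $L^2(P_X\otimes\mathrm{Unif}[K])$ norm at most $C\ell/m$. Let $(f_l)$ be an orthonormal basis of the space. Cauchy–Schwarz gives, almost everywhere,
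$$\max_{H\text{ survives}}(M^H_{ij}-M^{\bar H}_{ij})^2\le\frac{C\ell}m\sum_lf_l^2.$$

Now let $\varrho(x)$ be the maximum of $\rho_{H,\bar H}(x,k)$ over $k$ and over all survivors. Lemma 9(a) bounds curve distances by moment differences, so
$$\mathbb E\varrho^2\le CKd^{2G+1}\log(T/\delta)/m.$$
Apply Lemma 2(i)–(ii) directly to $\bar H$ and the survivor that retains an action. With (7), this gives (2). The proof of Theorem 7(a) and (c) now gives the first claim.

For a known propensity and $G=2$, Lemma 2(iii) gives $\Delta_{\bar\theta}^2\le(\tau+1/T)^2+C\varrho$ on retained actions. Their violation is therefore at most $C\min\{\sqrt\varrho,\varrho/\tau\}+2/T$. The choice $m\ge T\varepsilon^\circ$ ensures
$$\min\{m^{-1/4},(\tau^2m)^{-1/2}\}\le\varepsilon^\circ,\qquad m^{-1/2}\le\varepsilon^\circ.$$
The same argument gives the second claim. ∎

## Appendix D. Technical Lemmas

Let $\mathcal U=[-B,B]\times[b_0,B]$. For a signed measure $\sigma$ on $\mathcal U$, define
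$$F_\sigma(z)=\int\mu(\eta+bz)\,d\sigma(\eta,b),\qquad M(\sigma)=\max_{i+j\le2G-1}\Big|\int\eta^ib^j\,d\sigma\Big|.$$

**Lemma 9 (Uniform inverse bound).** Suppose $\sigma$ has at most $2G$ support points.

(a) Every smooth $g$ satisfies $|\int g\,d\sigma|\le C\|g\|_{C^{2G-1}(\mathcal U)}M(\sigma)$.

(b) Under Assumption 4, $M(\sigma)\le C\|F_\sigma\|$.

*Proof.* (a) We use the interpolation idea of Kergin (1980). At any $n$ points $\omega_1,\dots,\omega_n$ of $\mathcal U$, the function $g$ agrees with a polynomial of degree at most $n-1$ whose coefficients are $O(\|g\|_{C^{n-1}(\mathcal U)})$. This is clear for $n=1$. For the induction step, write
$$g(\omega)=g(\omega_1)+\sum_{i=1}^2(\omega-\omega_1)_i\,g_i(\omega),\qquad g_i(\omega)=\int_0^1\partial_ig(\omega_1+t(\omega-\omega_1))\,dt.$$
Since $\mathcal U$ is convex, $\|g_i\|_{C^{n-2}}\le\|g\|_{C^{n-1}}$. Interpolating each $g_i$ at the other $n-1$ points completes the induction. Integrating the interpolant against $\sigma$ proves (a).

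(b) If the claim fails, there are such measures $\sigma_n$ with $M(\sigma_n)=1$ and $\|F_{\sigma_n}\|\to0$. Pass to a subsequence along which their $2G$ atoms $(\eta_{i,n},b_{i,n})$ converge, allowing zero masses.

By (a) and a diagonal argument, we may also assume that $\int g\,d\sigma_n$ converges for every polynomial $g$. By (a) and polynomial approximation, it then converges for every smooth $g$. The limit $\Lambda$ is a distribution supported on the limiting atoms, and it is nonzero because $M(\sigma_n)=1$.

A distribution with finite support is a finite linear combination of derivatives of point masses (Hörmander, 1990, Theorem 2.3.4). Since $\partial_\eta^i\partial_b^j\mu(\eta+bz)=z^j\mu^{(i+j)}(\eta+bz)$, the limit $F=\lim F_{\sigma_n}$ is a finite sum
$$F(z)=\sum_{(\eta,b)\in\operatorname{supp}\Lambda}\ \sum_lP_{\eta,b,l}(z)\,\mu^{(l)}(\eta+bz).$$
At each support point, at least one polynomial $P_{\eta,b,l}$ is nonzero. The function $F$ vanishes on $\mathcal Z$.

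*The function $F$ is not identically zero.* Choose a support point $(\eta,b)$ with largest $b$. The poles of $\mu$ are simple and lie at the odd multiples of $\mathrm i\pi$. The terms belonging to $(\eta,b)$ therefore sum to a function with a pole at $z_q=(\mathrm i\pi q-\eta)/b$ for all but finitely many odd primes $q$.

A different support point $(\eta',b')$ can have a pole at $z_q$ only if $\eta'=b'\eta/b$ and $qb'/b$ is an integer. The first condition forces $b'<b$, and the second then holds for at most one prime $q$. Thus the meromorphic function $F$ has a pole, so it cannot vanish on all of $\mathbb R$.

*The function $F$ has fewer than $4^G$ real zeros.* Define
$$E_n(z)=F_{\sigma_n}(z)\prod_{i=1}^{2G}(1+e^{\eta_{i,n}+b_{i,n}z}).$$
This is a linear combination of the functions $e^{\lambda_{I,n}z}$, where $\lambda_{I,n}=\sum_{i\in I}b_{i,n}$ and $I\subseteq[2G]$. Hence $\prod_I(\partial_z-\lambda_{I,n})E_n=0$.

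Every $z$-derivative of $\mu(\eta+bz)$ is a smooth test function, so all derivatives of $E_n$ converge pointwise to those of the limit $E$. Thus $E$, which is $F$ times a positive function, is a nonzero solution of $\prod_I(\partial_z-\lambda_I)E=0$ with $4^G$ real numbers $\lambda_I$.

A nonzero solution of such an equation of order $l$ has at most $l-1$ real zeros. This follows by induction from Rolle's theorem applied to $e^{-\lambda z}E$. We have contradicted $|\mathcal Z|\ge4^G$. ∎

*Proof of Lemma 2.* Apply Lemma 9 to
$$\sigma=\sum_sw_s\delta_{(u_s^\top\theta,\,v_s^\top\theta)}-\sum_sw'_s\delta_{(u_s^\top\theta',\,v_s^\top\theta')},\qquad g(\eta,b)=P(\mu(\eta+bz)).$$
For every monic $P$ of degree at most $2G-1$ with all roots in $[0,1]$, this gives
$$\Big|\sum_sw_sP(y_s)-\sum_sw'_sP(y'_s)\Big|\le C\rho.\tag{8}$$

(i) Taking $P(y)=(y-y'_{s'})^2$ gives $p(y_s-y'_{s'})^2\le D'^2+C\rho$. Exchange the two lists to replace $D'$ by $D$.

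(ii) Inequality (8) is preserved by exchanging the lists and by the reflection $y\mapsto1-y$. We may therefore assume $h=y_+-\max y'>0$, where $y_+=\max y$. Since $|\min y-\min y'|\le h$,
$$D\ge D',\qquad y_+-\min y'\ge\max\{h,D-h\}\ge D/2.$$

Let $P(y)=\prod_u(y-u)$, where $u$ runs, with multiplicity, over the entries of both lists that are at most $\max y'$. Its degree is at most $2G-1$. It vanishes at every $y_s'$ and is nonnegative at every $y_s$. Hence (8) gives $pP(y_+)\le C\rho$.

Each of the $2G-1$ entries $u$ other than one copy of $y_+$ contributes to $P(y_+)$ either the factor $y_+-u\geq h$ or, if omitted, the factor 1. In both cases the factor is at least $\max\{h,y_+-u\}$. Using the two minima separately gives $P(y_+)\ge D\cdot(D/2)\cdot h^{2G-3}$.

(iii) The two weighted lists have variances $w_1w_2D^2$ and $w_1w_2D'^2$. Apply (8) with $P(y)=y$ and $P(y)=y^2$. ∎

A *slab* is a set $\{\theta:\xi^\top\theta\in I\}$, where $I$ is a compact interval. The last lemma is a version, with additive error, of the slab coreset theorem of Edwards and Varadarajan (2005). We include a proof along their lines.

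**Lemma 10.** Fix $d,B$, an integer $j\ge0$, and $\zeta\in(0,1]$. Every finite nonempty set $\mathcal V\subset\mathbb R^d$ in the ball of radius $B$ has a nonempty subset $Q$ of size at most $C'(\log T)^{C'}$, with $C'=C'(d,B,j,\zeta)$, such that the following holds. Whenever $j$ slabs cover $Q$, every $\theta\in\mathcal V$ satisfies
$$\operatorname{dist}(\xi^\top\theta,I)\le\zeta|I|+2\|\xi\|_2/T$$
for one of those slabs.

*Proof.* We use induction on $j$. For $j=0$, any single point works vacuously. Write $Q'(\mathcal S)$ for the subset obtained from $\mathcal S$ with $j-1$ slabs.

Build a tree whose root has the set $\mathcal V$ and no chosen points. Consider a node with set $\mathcal S$ and chosen points $\theta_0,\dots,\theta_{i-1}$. For each choice of $\theta_i\in Q'(\mathcal S)$, partition $\mathcal S$ by distance to $E_i=\operatorname{aff}(\theta_0,\dots,\theta_i)$. Use a *near* class $[0,1/T]$ and the $O(\log T)$ dyadic classes $(2^l/T,2^{l+1}/T]$.

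Recurse on the nonempty dyadic classes. Each such step raises the dimension of $E_i$, so $i\le d$.

In a near class, write
$$\theta=\theta_0+\sum_{l=1}^ic_l(\theta)(\theta_l-\theta_0)+e(\theta),$$
where $e(\theta)$ is orthogonal to $E_i-\theta_0$ and has norm at most $1/T$. For each $l\geq1$, the points $\theta,\theta_l,\dots,\theta_i$ share a dyadic class for $E_{l-1}$. Their distances to $E_{l-1}$ are thus at most twice that of $\theta_l$.

Taking the inner product with the $l$-th Gram–Schmidt vector of $\theta_1-\theta_0,\dots,\theta_i-\theta_0$ gives
$$|c_l|\le2+2\sum_{l'>l}|c_{l'}|,\qquad\text{so}\qquad\|c(\theta)\|_1\le3^d.$$
Split each near class into a bounded number of leaves on which $c$ has $\ell_1$-diameter at most $\zeta$. Let $Q$ be the union of $Q'(\mathcal S)$ over all nodes and leaves. The tree has bounded depth and polylogarithmic branching, which gives the size bound.

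Suppose $j$ slabs cover $Q$, and fix $\theta\in\mathcal V$. Descend through classes containing $\theta$. If $Q'(\mathcal S)$ misses the last slab at some node or leaf, the other $j-1$ slabs cover it and the induction hypothesis applies.

Otherwise, we can choose every $\theta_i$ in the last slab $(\xi,I)$. We then reach a leaf containing both $\theta$ and a point $\theta'$ of that slab. Since $|\xi^\top(\theta_l-\theta_0)|\le|I|$ for every $l$,
$$|\xi^\top(\theta-\theta')|\le\|c(\theta)-c(\theta')\|_1\,|I|+2\|\xi\|_2/T\le\zeta|I|+2\|\xi\|_2/T.\qquad∎$$
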